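\documentclass[11pt,draftclsnofoot,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ind}[1]{\mathds{1}_{\{#1\}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lock}{\mathrm{lock}}

\begin{document}

\title{Minimax Optimal Tracking with Handover Cost for Non-stochastic Mobility Management}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user in an ultra-dense network must learn which small base station (SBS) serves it with the least energy, and it pays for every handover. Shen, Tekin and van der Schaar modelled this task as a non-stochastic bandit with $N$ SBSs and $T$ slots, and proved a regret of $O((N\log N)^{1/3}T^{2/3})$ against the best fixed SBS. Gan recently found the minimax rate for that benchmark. We study a stronger benchmark, the best association schedule with at most $S$ segments. We propose the Layered Exploration with Adaptive Probing (LEAP) algorithm, which is not given $S$, and prove that its regret is
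\[
O\left(\min\left\{T,\ \frac{(NS)^{1/3}T^{2/3}}{\log^{2/3}(2+T/(NS))}\right\}\right)
\]
for all $S$ simultaneously. When the handover cost is comparable to the range of the service energy, a matching lower bound holds even for algorithms that know $S$. Adapting to $S$ therefore costs only a constant factor. LEAP stacks learners that work at different time scales, and each learner pays for its extra handovers with the energy it saves. We also obtain a sublinear regret bound under missing feedback, which Shen et al.\ had left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When small base stations (SBS) are deployed densely, a user equipment (UE) has many candidate serving cells. The energy needed by each candidate varies with load and radio conditions in ways that are hard to model. The UE can measure a candidate only by connecting to it, and the handover itself consumes energy. Shen, Tekin and van der Schaar \cite{shen} formulated this problem as a non-stochastic multi-armed bandit with switching costs. Their main theorem shows that a batched exponential weighting algorithm, BREW, has regret $O((N\log N)^{1/3}T^{2/3})$ against the best \emph{fixed} SBS. Its proof uses the batching reduction of \cite{arora}.

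The fixed benchmark is now well understood. Dekel et al.\ \cite{dekel} proved a lower bound of order $N^{1/3}T^{2/3}/\log T$. The factor $\log N$ was removed from the upper bound in \cite{altschuler,rouyer}. Gan \cite{gan} closed the remaining gap by showing that the minimax regret is of order $\min\{T,N^{1/3}T^{2/3}/\log^{2/3}(2+T/N)\}$.

These guarantees say little when the best SBS changes over time, since every fixed SBS may then be poor. A more demanding benchmark is the best \emph{schedule} with at most $S$ segments, each served by one SBS. Without handover cost, EXP3.S \cite{auer} has regret $O(\sqrt{NST\log(NT)})$ against this benchmark if $S$ is known. The appropriate $S$, however, is only known in hindsight. Optimal regret for all $S$ at once is impossible against an adaptive adversary \cite{marinov}. For an oblivious adversary, after a first step by Qian and Wei \cite{qian}, Zhang \cite{zhang} obtained $O(\sqrt{NST}\log^4T)$ for all $S$. Switching costs can be accommodated when the losses of all actions are observed \cite{daniely}, but a UE does not have such feedback.

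Three obstacles arise when tracking, bandit feedback and handover cost are combined. First, the handover frequency must itself adapt to $S$. Running the algorithm of \cite{zhang} on batches of length $\tau$ gives a bound of order $\sqrt{NST\tau}\log^4T+T/\tau$. For any fixed $\tau$ this scales as $S^{1/2}$, whereas the correct dependence is $S^{1/3}$. Second, the standard tools for tracking and for searching over time scales lose logarithmic factors, while the optimal rate has a logarithm in the \emph{denominator}. Third, the logarithmic gain of \cite{gan} relies on long measurements around each handover. Such measurements are expensive on an SBS that is currently bad, yet a tracking algorithm must keep testing these SBSs.

This paper overcomes all three obstacles. Table~\ref{tab:comp} places the result among earlier ones.

\begin{table*}
\caption{Regret bounds with handover cost. Constant factors and the cap at $T$ are omitted.}
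\label{tab:comp}
\centering
\begin{tabular}{|l|c|c|}
\hline
\emph{Algorithm} & \emph{Benchmark} & \emph{Regret} \\ \hline
BREW \cite{shen} & $S=1$ & $(N\log N)^{1/3}T^{2/3}$ \\ \hline
\cite{altschuler,rouyer} & $S=1$ & $N^{1/3}T^{2/3}$ \\ \hline
Gan \cite{gan} & $S=1$ & $N^{1/3}T^{2/3}/\log^{2/3}(2+T/N)$ \\ \hline
EXP3.S \cite{auer}, batched & one known $S$ & $(NS)^{1/3}T^{2/3}\log^{1/3}(NT)$ \\ \hline
Zhang \cite{zhang}, batched & all $S$ & $S^{1/2}N^{1/3}T^{2/3}\,\mathrm{polylog}(T)$ \\ \hline
This work & all $S$ & $(NS)^{1/3}T^{2/3}/\log^{2/3}(2+T/(NS))$ \\ \hline
\end{tabular}
\end{table*}

Our contributions are the following.
\begin{itemize}
\item We present the Layered Exploration with Adaptive Probing (LEAP) algorithm and bound its regret for all $S$ simultaneously (Theorem~\ref{thm:main}). The case $S=1$ improves the rate of \cite[Theorem~1]{shen} and recovers that of \cite{gan}. To our knowledge, the rate for general $S$ is new even when $S$ is known.
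\item We deduce from \cite{gan} that the bound is optimal in $N$, $S$ and $T$ up to a constant factor (Theorem~\ref{thm:lower}). We also show that the algorithms of \cite{shen,gan} have linear regret in a regime where LEAP has regret $O(T^{8/9})$ (Proposition~\ref{prop:cap}).
\item We extend the guarantee to an unknown horizon and to randomly missing feedback (Theorem~\ref{thm:missing}).
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:leap} describes LEAP and states the results, and Section~\ref{sec:conc} discusses their limits. All proofs are in the appendices, and the upper bounds use no external regret theorem.

\section{System Model}
\label{sec:model}

\subsection{Network Model}

We adopt the model of \cite{shen}. A UE can be served by any SBS in $\mathcal N_{\mathrm{SBS}}=\{1,\ldots,N\}$, where $N\ge2$. In each slot $t=1,\ldots,T$ it selects one SBS $a_t$, using its past observations and private randomness. A handover occurs in slot $t\ge2$ if $a_t\ne a_{t-1}$.

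\subsection{Non-stochastic Energy Consumption Model}

Service by SBS $a$ in slot $t$ consumes energy $E_t(a)\in[0,E_{\max}]$, and a handover consumes $E_s\ge0$. The table $\{E_t(a)\}$ is arbitrary and oblivious, that is, it is fixed before the UE acts. At the end of slot $t$ the UE learns $E_t(a_t)$ and nothing else. The normalization in \cite{shen} is $E_{\max}+E_s=1$. We only assume $E_{\max}\le1$ and $E_s\le1$.

Logarithms are natural and $x_+=\max\{x,0\}$. The letter $C$ denotes a positive absolute constant that may change between occurrences, and $x\asymp y$ means $x/C\le y\le Cx$.

\section{LEAP: A Tracking Algorithm for Mobility Management}
\label{sec:leap}

\subsection{Problem Formulation with Handover Cost}

A sequence $u=(u_t)$ has $1+\sum_{t\ge2}\ind{u_t\ne u_{t-1}}$ \emph{segments}. Let $\mathcal U_S$ be the set of schedules in $\mathcal N_{\mathrm{SBS}}^T$ with at most $S$ segments. The tracking regret of a policy $\mathbf a$ is
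\begin{equation}
R_{\mathbf a}(T,S):=\E\left[\sum_{t=1}^TE_t(a_t)+E_s\sum_{t=2}^T\ind{a_t\ne a_{t-1}}\right]-\min_{u\in\mathcal U_S}\sum_{t=1}^TE_t(u_t).
\end{equation}
The regret of \cite{shen} is $R_{\mathbf a}(T,1)$. The schedule is not charged for its own handovers, and charging it would only lower the regret. Our target rate is
\begin{equation}
\Psi(T,S):=T\,\varphi\!\left(\frac{T}{NS}\right),\qquad
\varphi(x):=\min\left\{1,\big(x\log^2(2+x)\big)^{-1/3}\right\}.
\end{equation}
Note that $\varphi$ is non-increasing.

\subsection{The LEAP Algorithm}
\label{sec:alg}

LEAP is a stack of \emph{layers}. A layer divides time into \emph{blocks}, a block into \emph{frames}, and a frame into \emph{cells}.

\subsubsection{Layers}
For an integer $j\ge1$ let
\begin{equation}
\label{eq:par}
\begin{gathered}
\epsilon_j=2^{-j},\qquad k_j=\lfloor2^{j/16}\rfloor,\qquad H_j=\sum_{i=1}^{k_j}\frac1i,\qquad h_j=k_j^4,\\
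U_j=\frac{n}{\epsilon_j^2H_j^2},\qquad L_j=h_j\left\lceil\frac{U_j}{\epsilon_jh_j}\right\rceil,\qquad\text{where } n=N+1.
\end{gathered}
\end{equation}
Layer $j$ has blocks of $L_j$ slots and frames of $h_j$ slots. It aims at a regret of order $\epsilon_j$ per slot plus $U_j$ per segment. We drop the index $j$ when it is clear. Since $H_j\asymp j$, there is an absolute constant $j_0$ such that for all $j\ge j_0$,
\begin{equation}
\label{eq:standing}
k\ge40H^{40},\qquad 1250H\epsilon^{1/12}\le1,\qquad 16kH^2\epsilon^{1/6}\le1,\qquad H_{j+1}\le2H_j.
\end{equation}
If $T<L_{j_0}$, LEAP always selects SBS $1$. Otherwise let $J$ be the largest $j$ with $L_j\le T$. LEAP runs the layers $j_0,\ldots,J$ with independent randomness. A layer with a larger index is called \emph{coarser}.

Each layer plays a game with the $n$ arms $0,1,\ldots,N$. Arm $a\ge1$ stands for SBS $a$, and arm $0$ defers to the coarser layers. In slot $t$, layer $j$ names an arm $X_t^j$ and may \emph{lock} the slot. Starting from $a_t^{J+1}=1$, define proposals $a_t^j$ and costs $c_t^j$ for $j=J,\ldots,j_0$ as follows.
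\begin{itemize}
\item If a coarser layer locks slot $t$, then $a_t^j=a_t^{j+1}$, and $c_t^j(a)=0$ for all arms $a$.
\item Otherwise, $a_t^j=a_t^{j+1}$ if $X_t^j=0$, and $a_t^j=X_t^j$ if $X_t^j\ne0$. The costs are $c_t^j(0)=E_t(a_t^{j+1})$ and $c_t^j(a)=E_t(a)$ for $a\ge1$.
\end{itemize}
The UE connects to $a_t=a_t^{j_0}$. Layer $j$ receives the feedback $c_t^j(X_t^j)$ only in slots that it locks. The UE knows this value: it is $0$ if a coarser layer also locks the slot, and $E_t(a_t)$ otherwise.

\subsubsection{Blocks}
Let $\omega=\omega_j=2^{(J-j)/8}$, $M=\omega^{12}$ and $F=5000$. Each block is \emph{fast}, \emph{slow} or \emph{passive}, as decided by Algorithm~\ref{alg:layer}. A fast or slow block runs a fresh \emph{episode} with parameters
\begin{equation}
\label{eq:modes}
(r,\kappa,\nu,\theta)=
\begin{cases}
(\epsilon,\ \epsilon H^2,\ 1,\ 0)&\text{(fast)},\\
(\epsilon\omega^{-9},\ \epsilon H^2\omega^{10},\ \omega^{-20},\ 1250\,\epsilon\omega^{11})&\text{(slow)}.
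\end{cases}
\end{equation}
These are a probing rate, a step size, an offset, and a penalty for leaving arm $0$. An episode returns a number $D\ge0$ that measures its saving over arm $0$. The last block is completed with fictitious slots of zero cost.

\begin{algorithm}
\DontPrintSemicolon
\SetKwInput{Init}{Initialize}
\Init{balance $W=0$}
\For{each block}{
Toss a coin that shows heads with probability $\omega^{-9}$\;
\uIf{$W>0$ or the coin shows heads}{Run a fast episode, obtain $D$, and set $W=(W+\min\{D,M\}-F)_+$\;}
\uElseIf{$\epsilon M<1$}{Run a slow episode\;}
\Else{Play arm $0$ throughout the block and lock nothing (passive block)\;}
}
\caption{Layer $j$ of LEAP.}
\label{alg:layer}
\end{algorithm}

\subsubsection{Episodes}
An episode keeps a score $y_a\ge0$ for each arm and converts it into a probability $p_a=f(y_a)$. To define $f$, let $\chi(z)=H^{-2}$ for $z\le2/k$ and $\chi(z)=1$ otherwise. With $\bar z=\min\{z,n\}$, set
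\begin{equation}
G(z)=\chi(z)(1+\bar z)(\bar z+\nu),\quad
\psi(z)=\int_0^z\frac{dx}{G(x)},\quad
f(y)=\frac{\psi^{-1}(y_+)}{n},\quad Y=\psi(n).
\end{equation}
The function $f$ is Lipschitz. It vanishes on $(-\infty,0]$, increases strictly to infinity on $[0,\infty)$, and has $f(Y)=1$. The scores will always satisfy $\sum_af(y_a)=1$, so they lie in $[0,Y]$.

Call arm $a$ \emph{active} if $np_a\ge1/k$, and \emph{dormant} otherwise. Define
\begin{equation}
\pi_a=\frac{p_a+1/n}{2},\qquad
\alpha_a=\frac{\pi_a}{k}\ind{a\text{ is active}},\qquad
q_a=\frac{p_a-\alpha_a}{1-\sum_b\alpha_b}.
\end{equation}
An active arm has $\pi_a\le kp_a$, and $\sum_b\alpha_b\le1/k$. Hence $q$ is a probability vector with $q_a\le2p_a$.

A frame consists of $k^2$ cells of $k^2$ consecutive slots. The cells are indexed modulo $k^2$, and $c^{(i)}(a)$ is the average cost of arm $a$ in cell $i$. There are three kinds of frames.

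\emph{Idle frame.} Play the currently held arm and lock nothing.

\emph{Detour frame.} Lock the frame. Independently draw $A\sim p$, $B\sim p$ and a uniform slot $t$ of the frame. Play $A$, except that with probability $c_t(A)$ the slots after $t$ in the cell of $t$ are given to $B$.

\emph{Probe frame.} Lock the frame, and independently draw $A\sim\pi$ and $B\sim q$. If $A$ is active, draw a uniform cell index $\sigma$, play $A$ in cells $\sigma-k,\ldots,\sigma-1$ and $B$ elsewhere, and compute
\begin{equation}
\label{eq:Z0}
Z_0=\frac1H\sum_{i=1}^k\frac{c^{(\sigma-i)}(A)-c^{(\sigma+i)}(B)}{i}.
\end{equation}
If $A$ is dormant, play $A$ in one uniform slot $t$ and $B$ elsewhere, and compute $Z_0=c_t(A)-c_{t^+}(B)$, where $t^+$ is the cyclic successor of $t$ in the frame. In both cases let
\begin{equation}
\label{eq:Z}
Z=\ind{A\ne B}\big(Z_0+\theta\ind{A\ne0}-\theta\ind{B\ne0}\big),\qquad
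\xi_a=\ind{a=A}\frac{\kappa Z}{n\pi_a}.
\end{equation}
Let $\mu$ be the unique solution of $\sum_af(y_a-\xi_a+\mu)=1$, and set
\begin{equation}
\label{eq:update}
y_a'=(y_a-\xi_a+\mu)_+,\qquad d_a=(\xi_a-\mu-y_a)_+.
\end{equation}
Algorithm~\ref{alg:episode} assembles these steps.

\begin{algorithm}
\DontPrintSemicolon
\SetKwInput{Input}{Input}
\SetKwInput{Init}{Initialize}
\Input{$(r,\kappa,\nu,\theta)$ from \eqref{eq:modes}}
\Init{$\rho=rh$, $y=(Y,0,\ldots,0)$, $D=0$, held arm $0$}
\For{each frame of the block}{
Play a probe, detour or idle frame with probabilities $\rho$, $\rho$ and $1-2\rho$\;
\If{it was a probe frame}{Set $y=y'$ and $D=D+d_0$, and redraw the held arm from the new $p$\;}
}
\Return $D$\;
\caption{One episode.}
\label{alg:episode}
\end{algorithm}

Three design considerations deserve comment, together with their sources. The first is the measurement. Weighting observations by their distance from a handover, and using detours to cancel the remaining variance, are both ideas of Gan \cite{gan}. We apply them to cell averages, and we replace the long measurement by a single slot when the tested arm is dormant. The factor $\chi$ damps these noisier measurements.

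The second is the update. It is an implicitly normalized forecaster \cite{audibert} that resembles the log-barrier method \cite{foster} at large probabilities, and its scores are clipped at zero as in regret matching$^+$ \cite{tammelin}. Our choice of $G$ keeps the scores of a fast episode below an absolute constant. As a result, a change of the best SBS costs no logarithmic factor.

The third is the adaptation to $S$. Paying for exploration with negative regret is due to \cite{qian,zhang}, and the subroutines of \cite{zhang} also have a favored option of following a main learner. Chains of learners with small regret to their predecessors appear in \cite{kapralov,daniely}, and randomly launched instances at many scales appear in \cite{weiluo}. What LEAP adds is a separate balance for each layer and the pairing of fast and slow episodes. A slow episode is cheap, yet it limits the damage of one block without fast probing to order $MU$. The balance may therefore be updated with gains truncated at $M$, and this leads to a bound on the total missed gain with no logarithmic loss.

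\subsection{Finite-Time Performance Analysis}

Our main result covers every horizon and every number of segments.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that for all $N\ge2$, $T\ge1$ and every energy table, LEAP satisfies, simultaneously for all $S\ge1$,
\begin{equation}
R_{\mathbf a}(T,S)\le C\,\Psi(T,S)=C\min\left\{T,\ \frac{(NS)^{1/3}T^{2/3}}{\log^{2/3}(2+T/(NS))}\right\}.
\end{equation}
The algorithm depends only on $N$ and $T$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{apd:main}.
\end{proof}

The analysis singles out the layer whose block length is about $T/S$. That layer tracks the schedule in the slots that coarser layers leave unlocked. The slots they lock add little regret, and the net costs of the finer layers form a geometric series.

The next theorem shows that knowledge of $S$ would not improve the rate.

\begin{theorem}
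\label{thm:lower}
There is an absolute constant $c_0>0$ such that for all $N\ge2$, $1\le S\le T$ and every policy $\mathbf a$, which may depend on $S$, some energy table gives
\begin{equation}
R_{\mathbf a}(T,S)\ge c_0\min\{E_s,E_{\max}\}\,\Psi(T,S).
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{apd:lower}.
\end{proof}

Thus, for fixed positive $E_s$ and $E_{\max}$, the minimax tracking regret is $\Theta(\Psi(T,S))$, and a single algorithm attains it for all $S$. We stress that this is a statement about rates. The constant $j_0$ required by \eqref{eq:standing} is very large, and so is the constant in Theorem~\ref{thm:main}. We do not claim an advantage over BREW at practical horizons.

\subsection{Robustness Analysis}

Suppose that the feedback of each slot is lost independently with probability $P_m<1$. A variant of BREW for this setting is proposed in \cite{shen}, where a sublinear regret bound is left open. Two standard devices extend Theorem~\ref{thm:main} to it. We restart LEAP with horizons $1,2,4,\ldots$, and we advance its clock only when feedback arrives. Until then, the UE repeats its current selection.

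\begin{theorem}
\label{thm:missing}
Let $\beta=1-P_m\in(0,1]$. The policy just described uses none of $T$, $S$ and $P_m$. For all $T,S\ge1$ and every energy table it satisfies
\begin{equation}
R_{\mathbf a}(T,S)\le C\min\left\{T,\ \frac{(NS/\beta)^{1/3}T^{2/3}}{\log^{2/3}(2+\beta T/(NS))}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{apd:missing}.
\end{proof}

\subsection{Existing Solutions Under the Tracking Benchmark}

BREW and the algorithm of \cite{gan} make a bounded number of handovers in each batch, and they choose the batch length in advance. No policy with such a cap can satisfy Theorem~\ref{thm:main}.

\begin{prop}
\label{prop:cap}
If a policy never makes more than $K_0$ handovers, where $1\le K_0\le T/4$, then some energy table gives $R_{\mathbf a}(T,4K_0)\ge E_{\max}T/8$.
\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{apd:cap}.
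\end{proof}

For fixed $N$, both algorithms make $O(T^{2/3})$ handovers. They therefore have linear regret for some $S$ of order $T^{2/3}$. For the same $S$, the regret of LEAP is $O(T^{8/9})$, while its regret against a fixed SBS keeps the optimal order.

\section{Conclusions}
\label{sec:conc}

We have determined the minimax regret of non-stochastic mobility management against schedules with $S$ segments, including its logarithmic factor. One algorithm attains this rate for every $S$. It raises its handover frequency when measured savings pay for the increase, and it can be made to tolerate an unknown horizon and missing feedback.

Several questions remain. Our constants are far from practical. The bounds do not give the sharp dependence on $E_s/E_{\max}$ when this ratio tends to zero or to infinity. Finally, detours use feedback immediately, so the analysis does not cover the delayed feedback model of \cite{shen}.

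\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{apd:main}

We analyze a frame, a block, a layer and the whole stack, in that order. Until the last step, the costs $c_t(a)\in[0,1]$ of the layer under study are an arbitrary fixed table.

We first record some consequences of \eqref{eq:par} and \eqref{eq:standing}. We have $k\ge40$, $h\le\epsilon^{-1/4}$ and $\epsilon H^2\le1$. Also, $U_j/\epsilon_j$ grows by a factor between $2$ and $8$ when $j$ increases by one. Therefore
\begin{equation}
\label{eq:sizes}
h\le1/\epsilon\le U,\qquad U\le\epsilon L\le2U,\qquad L_j\le L_{j+1}\le16L_j,\qquad L_j\asymp N8^j/j^2.
\end{equation}
Slow episodes occur only if $\omega<\epsilon^{-1/12}$. Hence every episode satisfies
\begin{equation}
\label{eq:small}
\rho\le\epsilon^{3/4}\le\tfrac12,\qquad \kappa\le\frac1{16k},\qquad \theta\le\frac1H,\qquad 1\le rL\le2U.
\end{equation}
Let $\eta:=r\kappa/n$. Both cases of \eqref{eq:modes} give $\eta=\nu^{-1/20}/U$. Using $\log(1+x)\le20x^{1/20}$ and $H^2(2/k)^{1/20}\le1$, we get
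\begin{equation}
\label{eq:Y}
Y\le1+\log\Big(1+\frac1\nu\Big)+H^2\log\Big(1+\frac2{k\nu}\Big)\le41\nu^{-1/20},
\qquad\text{so}\qquad \frac Y\eta\le41U.
\end{equation}

\subsection{One Frame}

In this subsection we condition on all earlier random choices of the episode, except the draws of the held arm. Those draws never affect the scores. Thus $y$ and $p$ are fixed, and the held arm has law $p$.

Let $\bar c(a)$ be the average cost of arm $a$ in the frame, and let $\tilde c(a)=\bar c(a)+\theta\ind{a\ne0}$. Define
\[
g^{(i)}(a)=c^{(i)}(a)-\ip p{c^{(i)}},\qquad v_a=\frac1{k^2}\sum_ig^{(i)}(a)^2,\qquad V=\sum_ap_av_a.
\]
Put $\chi_a=1$ for active arms and $\chi_a=H^{-2}$ for dormant arms. With the expectation taken in a probe frame, let
\[
w_a=p_a+\frac\nu n,\qquad \Sigma=\sum_a\chi_aw_a\,\E[Z^2\mid A=a].
\]

\begin{lemma}
\label{lem:frame}
(a) The expected cost of the frame exceeds $h\ip p{\bar c}$ by $0$ if it is idle, by at most $1$ if it is a probe, and by at most $\frac18-\frac12k^2V$ if it is a detour.

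(b) In a probe frame, $|Z|\le2$ and $\E[Z\mid A=a]=\tilde c(a)-\ip q{\tilde c}$.

(c) $4\kappa\Sigma\le\theta(1-p_0)+2450\,r+\frac12rk^2V$.
\end{lemma}

\begin{proof}
(a) The idle case is clear. In a probe frame with dormant $A$, give the single slot of $A$ to $B$ instead. This changes the cost by at most $1$. After this change, each slot plays arm $a$ with probability $\alpha_a+(1-\sum_b\alpha_b)q_a=p_a$.

In a detour frame, the excess given $t$ is
\[
\sum_{t'>t}\E\big[c_t(A)(c_{t'}(B)-c_{t'}(A))\big]=-\sum_{t'>t}\mathrm{Cov}_p(c_t,c_{t'}),
\]
where $t'$ ranges over the cell of $t$. Within cell $i$,
\[
2\sum_{t<t'}\mathrm{Cov}_p(c_t,c_{t'})=k^4\,\mathrm{Var}_p(c^{(i)})-\sum_t\mathrm{Var}_p(c_t)\ge k^4\,\mathrm{Var}_p(c^{(i)})-\frac{k^2}4.
\]
Divide by $2k^2$ and average over $i$. The average of $\mathrm{Var}_p(c^{(i)})$ is $V$, which gives the claim.

(b) We have $|Z_0|\le1$ and $\theta\le1$. Each cell or slot appearing in $Z_0$ is uniform in the frame, and the weights $1/(iH)$ sum to one. Hence $\E[Z\mid A,B]=\tilde c(A)-\tilde c(B)$, which also holds when $A=B$. Now average over $B\sim q$.

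(c) Let $\zeta=1-p_0+\nu$. We have $\sum_aw_a\le2$ and $\sum_aw_a(1-p_a)\le2\zeta$. Since $Z=0$ when $A=B$, and $q_b\le2p_b$,
\begin{equation}
\label{eq:crude}
\E[Z^2\mid A=a]\le8(1-p_a),\qquad\text{and hence}\qquad\Sigma\le16\zeta.
\end{equation}

For a sharper bound, fix an active $A=a$ and $B=b\ne a$. Write $x_i=\ip p{c^{(i)}}-\frac12$, so that $|x_i|\le\frac12$. Then
\begin{equation}
\label{eq:split}
Z_0=\frac1H\sum_{i=1}^k\frac{x_{\sigma-i}-x_{\sigma+i}}i+\sum_{i=1}^k\frac{g^{(\sigma-i)}(a)}{iH}-\sum_{i=1}^k\frac{g^{(\sigma+i)}(b)}{iH}.
\end{equation}
The first sum is a cyclic convolution of $x$. Its Fourier multipliers have modulus $2|\sum_{i\le k}\sin(i\phi)/i|$. For $0<\phi\le\pi$, the terms with $i\le1/\phi$ contribute at most $1$ to this sine sum. By summation by parts, the other terms contribute at most $\phi/\sin(\phi/2)\le\pi$ in absolute value. By symmetry, all multipliers are at most $2(1+\pi)$ in modulus.

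Parseval's identity now bounds the mean square over $\sigma$ of the first term of \eqref{eq:split} by $(1+\pi)^2/H^2\le18/H^2$. By Jensen's inequality, the other two terms have mean squares at most $v_a$ and $v_b$. Adding the penalty, which is at most $1/H$, we obtain
\[
\E[Z^2\mid A=a,B=b]\le4(19/H^2+v_a+v_b).
\]
Thus an active arm has $\E[Z^2\mid A=a]\le152(1-p_a)/H^2+4v_a+8V$, and it also has $w_a\le(1+k)p_a$. A dormant arm has $\chi_a\E[Z^2\mid A=a]\le8(1-p_a)/H^2$ by \eqref{eq:crude}. Summing over the arms,
\begin{equation}
\label{eq:fine}
\Sigma\le304\,\zeta/H^2+4(1+k)V+16V\le304\,\zeta/H^2+5kV.
\end{equation}

There are three cases.
\begin{itemize}
\item In a fast episode, $\zeta\le2$, and \eqref{eq:fine} gives $4\kappa\Sigma\le2432\,r+20rH^2kV$.
\item In a slow episode with $\omega\le H^2$, we have $\kappa=rH^2\omega^{19}\le rH^{40}$. So \eqref{eq:fine} gives $4\kappa\Sigma\le\theta\zeta+20rH^{40}kV$.
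\item In a slow episode with $\omega>H^2$, we have $\kappa\le\epsilon\omega^{11}$. So \eqref{eq:crude} gives $4\kappa\Sigma\le\theta\zeta$.
\end{itemize}
The claim follows because $20H^{40}\le k/2$ and, in a slow episode, $\theta\nu=1250\,r$.
\end{proof}

For frames that are not probes, set $\xi=d=0$, $\mu=0$ and $y'=y$. Since $\rho\kappa/n=\eta h$, Lemma~\ref{lem:frame}(b) gives, after averaging over the kind of frame,
\begin{equation}
\label{eq:mean}
\E[\xi_a]=\eta h\big(\tilde c(a)-\ip q{\tilde c}\big).
\end{equation}
Let $\Phi(y)=\sum_a\int_0^{y_a}f(x)\,dx$. This is a convex and differentiable function on $\mathbb R^n$. Every score vector has $\nabla\Phi(y)=p$ and $0\le\Phi(y)\le\sum_ay_ap_a\le Y$.

\begin{lemma}
\label{lem:update}
In every frame and for every arm $a$,
\begin{equation}
\label{eq:identity}
\xi_a=\mu+y_a-y_a'+d_a,\qquad 0\le d_a\le1.
\end{equation}
Moreover, $\ip p\xi\le\Phi(y)-\Phi(y')+\mu+Q$ for a random variable $Q$ with $\E[Q]=4\eta h\kappa\Sigma$.
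\end{lemma}

\begin{proof}
Take $Q=0$ unless the frame is a probe. In a probe frame, the identity in \eqref{eq:identity} restates \eqref{eq:update}. Let $z=np_A$. Then $\xi_A=2\kappa Z/(1+z)$, so $|\xi_A|\le4\kappa/(1+z)$. Since $f$ is monotone, $\mu$ lies between $0$ and $\xi_A$. Hence $d_a\le|\xi_a-\mu|\le|\xi_A|\le1$.

The convex function $x\mapsto\Phi(y-\xi+x\mathbf 1)-x$ has derivative zero at $\mu$, and $\Phi(y-\xi+\mu\mathbf 1)=\Phi(y')$. Comparing with $x=0$ gives
\begin{equation}
\label{eq:proj}
\Phi(y')-\mu\le\Phi(y-\xi).
\end{equation}

Next we bound $f'$ near $y_A=\psi(z)$. On $[0,2z+\nu]$ we have $G(x)\le4\chi(x)(1+z)(z+\nu)$. Therefore
\[
\psi(2z+\nu)-\psi(z)\ge\frac1{4(1+z)}\ge|\xi_A|,
\]
that is, $nf(y_A+|\xi_A|)\le2z+\nu$. Also $G\le4$ on $[0,1]$, so $\psi(2/k)-\psi(1/k)\ge1/(4k)\ge|\xi_A|$. Thus $nf(y_A+|\xi_A|)\le2/k$ if $A$ is dormant. Since $f'=G(nf)/n$ almost everywhere on $(0,\infty)$, we conclude that
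\[
f'\le4\chi_A(1+z)(z+\nu)/n\quad\text{almost everywhere on }(-\infty,y_A+|\xi_A|].
\]
Taylor's formula now gives
\[
\Phi(y-\xi)\le\Phi(y)-\ip p\xi+Q,\qquad
Q:=\frac{8\kappa^2Z^2\chi_A(z+\nu)}{n(1+z)}=\frac{4\kappa^2Z^2\chi_Aw_A}{n\pi_A}.
\]
Combine this with \eqref{eq:proj}. Finally, $\E[Q]=4\rho\kappa^2\Sigma/n=4\eta h\kappa\Sigma$.
\end{proof}

\subsection{One Block}

Let $X_t$ be the arm named by the layer. For an arm sequence $u$ on the block, define
\[
\Delta(u)=\E\sum_t\big(c_t(X_t)-c_t(u_t)\big),\qquad
\Delta^{\lock}(u)=\E\sum_{t\text{ locked by the layer}}\big(c_t(X_t)-c_t(u_t)\big).
\]
We write $\Delta(0)$ when $u$ is constantly $0$.

Let $K=2+4\cdot\#\{\text{locked frames}\}$ in an episode, and $K=0$ in a passive block. The arm changes at most twice inside a locked frame. Any other change of arm or lock status occurs at an end of a locked frame or of an episode. Hence the sum of $K$ over all blocks bounds the number of slots in which the layer changes its arm or its lock status.

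\begin{lemma}
\label{lem:block}
Let $u$ have $s$ segments in the block. Let $m=\E\min\{D,M\}$, where $D$ is the output of a \emph{fast} episode on the costs of this block. Then
\begin{align}
\Delta(0)+\E K&\le U(F-m),&\Delta(u)&\le CUs&&\text{(fast)},\label{eq:fast}\\
\Delta(0)+\E K&\le F\omega^{-9}U,&\Delta(u)&\le CU(s+m)&&\text{(slow or passive)},\label{eq:slow}\\
\E K&\le20U,&\Delta^{\lock}(u)&\le CU(1+\epsilon^{3/4}s)&&\text{(all blocks)}.\label{eq:all}
\end{align}
\end{lemma}

\begin{proof}
Let $\hat u$ be obtained from $u$ by using, throughout each frame, the arm of the frame's first slot. It has at most $s$ segments and differs from $u$ in fewer than $s$ frames. Their total costs therefore differ by at most $sh\le sU$. Below, $\sum_l$ runs over frames, and we omit the index $l$ from the quantities of a frame.

\emph{Step 1: bounds for an episode.} By Lemma~\ref{lem:update},
\begin{equation}
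\label{eq:step}
\ip p\xi-\xi_a\le\big[\Phi(y)-\Phi(y')+y_a'-y_a-d_a\big]+Q.
\end{equation}
With $a=\hat u$, the brackets sum to at most $Y+sY\le2sY$. With $a=0$, they sum to at most $-D$. Indeed, $\nabla\Phi=(1,0,\ldots,0)$ at the initial scores, so these scores minimize $\Phi(y)-y_0$.

Define
\[
P(u)=\E\sum_lh\ip p{\bar c}-\sum_tc_t(u_t),\qquad \mathcal V=\tfrac12\rho k^2\,\E\sum_lV\ge0.
\]
By \eqref{eq:mean}, the left side of \eqref{eq:step} has conditional mean
\[
\eta h\big[\ip p{\bar c}-\bar c(a)+\theta(1-p_0)-\theta\ind{a\ne0}\big].
\]
Sum \eqref{eq:step} over the frames, take expectations, divide by $\eta$, and apply Lemma~\ref{lem:frame}(c). The terms $\theta(1-p_0)$ cancel. Using \eqref{eq:Y} and passing from $\hat u$ to $u$, we get
\[
P(0)\le2450\,rL+\mathcal V-\E D/\eta,\qquad P(u)\le83sU+\theta L+2450\,rL+\mathcal V.
\]
By Lemma~\ref{lem:frame}(a), every arm sequence $u$ satisfies
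\[
\Delta(u)\le P(u)+2rL-\mathcal V,\qquad \Delta^{\lock}(u)\le2\rho P(u)+2rL-\mathcal V.
\]
Also $\E K=2+8rL\le10rL$ and $2\rho\le1$. Consequently
\begin{align}
\Delta(0)+\E K&\le2462\,rL-\E D/\eta,\label{eq:e1}\\
\Delta(u)&\le83sU+\theta L+2452\,rL,\label{eq:e2}\\
\Delta^{\lock}(u)&\le2\rho(83sU+\theta L)+2452\,rL.\label{eq:e3}
\end{align}
A fast episode has $rL\le2U$, $\theta=0$ and $1/\eta=U$. A slow episode has $rL\le2\omega^{-9}U$, $\theta L\le2500\,\omega^{11}U$ and $\rho\theta L\le2500\,\omega^2\epsilon^{3/4}U\le2500U$. A passive block has $\Delta(0)=K=\Delta^{\lock}(u)=0$. Together with \eqref{eq:e1}--\eqref{eq:e3}, these facts prove every claim except the second inequality of \eqref{eq:slow}.

\emph{Step 2: a fast episode detects an advantage over arm $0$.} Let $\Gamma=\big(\sum_t(c_t(0)-c_t(u_t))\big)_+/U$. We show that
\begin{equation}
\label{eq:detect}
\min\{\Gamma,M\}\le2m+Cs.
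\end{equation}
Consider a fast episode. By \eqref{eq:mean}, the conditional mean of $\xi_0-\xi_{\hat u}$ in frame $l$ is the \emph{deterministic} number $\gamma_l=h(\bar c(0)-\bar c(\hat u))/U$. We have $\Gamma\le(\sum_l\gamma_l)_++s$, so we may assume $\sum_l\gamma_l>0$. Choose $l_0$ to maximize $\Gamma':=\sum_{l\ge l_0}\gamma_l$. Then $\Gamma\le\Gamma'+s$. By maximality, every partial sum of the $\gamma_l$ that starts at $l_0$ is nonnegative.

Let $\tau$ be the first frame at which the sum of $d_0$ over frames $l_0,\ldots,\tau$ reaches $M$, or the last frame if there is none. By \eqref{eq:identity},
\[
\sum_{l=l_0}^\tau(\xi_0-\xi_{\hat u})\le Y+sY+\sum_{l=l_0}^\tau d_0\le2sY+\min\{D,M\}+1.
\]
The time $\tau$ is a bounded stopping time, and it equals the last frame when $D<M$. Optional stopping and $Y\le41$ give
\[
\Gamma'\,\Pp(D<M)\le\E\sum_{l=l_0}^\tau\gamma_l\le82s+m+1.
\]
If $\Pp(D<M)\ge\frac12$, this yields $\Gamma\le2m+Cs$. Otherwise $m\ge M/2$. In both cases \eqref{eq:detect} holds.

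\emph{Step 3: slow and passive blocks.} The first inequality of \eqref{eq:slow} gives $\Delta(u)\le\Delta(0)+U\Gamma\le U(F+\Gamma)$. We also have $\Delta(u)\le CU(s+M)$. For a slow block this follows from \eqref{eq:e2}. For a passive block it follows from $\Delta(u)\le L\le2U/\epsilon\le2UM$. Hence $\Delta(u)\le CU(s+\min\{\Gamma,M\})$, and \eqref{eq:detect} completes the proof.
\end{proof}

\subsection{One Layer}

Let $\Delta_j$, $\Delta_j^{\lock}$ and $K_j$ denote the preceding quantities summed over all blocks of layer $j$, with the block types chosen by Algorithm~\ref{alg:layer}.

\begin{lemma}
\label{lem:layer}
For $j_0\le j\le J$, every fixed cost table and every $u$ with at most $S$ segments,
\begin{align}
\Delta_j(0)+\E K_j&\le C\omega_j^{-9}\epsilon_jT,\label{eq:L1}\\
\Delta_j(u)+\E K_j&\le C(\epsilon_jT+SU_j),\label{eq:L2}\\
\Delta_j^{\lock}(u)+\E K_j&\le C\epsilon_jT+C\epsilon_j^{3/4}\min\{T,SU_j\}.\label{eq:L3}
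\end{align}
\end{lemma}

\begin{proof}
There are $I=\lceil T/L\rceil\le2T/L$ blocks, so $IU\le2\epsilon T$. Extend $u$ to the fictitious slots by its last value, and let $s_i$ be its number of segments in block $i$. Then $\sum_is_i\le S+I$. Since $H_J/H_j\le C(1+J-j)\le C\omega$, we also have
\begin{equation}
\label{eq:I}
I\ge L_J/L_j\ge\tfrac12\omega^{24}(H_j/H_J)^2\ge\omega^{21}/C.
\end{equation}

Draw in advance, independently for all blocks, the coin and the randomness of a fast and of a slow episode. Let $D_i$ be the output that the fast episode would give in block $i$, whether or not it is run. Put
\[
b_i=\min\{D_i,M\}-F\in[-F,M],\qquad m_i=\E\min\{D_i,M\}.
\]
The type of block $i$ is determined by $b_1,\ldots,b_{i-1}$ and the coins. It is therefore independent of the episode randomness of block $i$. In particular, it is independent of $b_i$, and Lemma~\ref{lem:block} applies conditionally on the type.

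Summing \eqref{eq:all} gives $\E K_j\le C\epsilon T$ and $\Delta_j^{\lock}(u)\le C\epsilon T+C\epsilon^{3/4}SU$. Each slot is locked with probability at most $2\epsilon^{3/4}$, so also $\Delta_j^{\lock}(u)\le2\epsilon^{3/4}T$. This proves \eqref{eq:L3}.

Let $N_{\mathrm h}$ be the number of heads, so that $\E N_{\mathrm h}=\omega^{-9}I$. Split the fast blocks into runs, starting a new run at each fast block that is entered with $W=0$. Every run starts with heads. Within a run, $W$ equals the partial sum of the $b_i$ for as long as that sum is positive, and the run ends as soon as it is not. Hence every partial sum within a run is at least $-F$, and
\begin{equation}
\label{eq:budget}
\sum_{i\le i',\ i\text{ fast}}b_i\ge-FN_{\mathrm h}\qquad\text{for every }i'.
\end{equation}
By \eqref{eq:fast}, \eqref{eq:slow} and \eqref{eq:budget},
\[
\Delta_j(0)+\E K_j\le-U\,\E\sum_{i\text{ fast}}b_i+F\omega^{-9}UI\le2F\omega^{-9}UI,
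\]
which proves \eqref{eq:L1}.

For \eqref{eq:L2} we bound the gain missed in the blocks that are not fast. We use the ladder points of the partial sums, a classical tool for random walks. Call $i$ \emph{safe} if $b_i+\cdots+b_{i'}>0$ for all $i\le i'\le I$. Let $\iota$ be the first safe index whose coin shows heads, with $\iota=I+1$ if there is none. The balance is positive after every block from $\iota$ on, so all these blocks are fast. Safety depends only on $(b_i)$, which is independent of the coins. Hence the number $N_{\mathrm s}$ of safe indices before $\iota$ has $\E N_{\mathrm s}\le\omega^9$.

We claim that
\begin{equation}
\label{eq:ladder}
\sum_{i<\iota}b_i\le MN_{\mathrm s}.
\end{equation}
For $0\le i\le I$, let $\Lambda_i=b_1+\cdots+b_i$ and $\underline\Lambda_i=\min_{i\le i'\le I}\Lambda_{i'}$. Then $\underline\Lambda_0\le0$. If $i$ is not safe, then $\underline\Lambda_i=\underline\Lambda_{i-1}$. If $i$ is safe, then $\underline\Lambda_{i-1}=\Lambda_{i-1}$, and so $\underline\Lambda_i-\underline\Lambda_{i-1}\le b_i\le M$. Finally $\Lambda_{\iota-1}=\underline\Lambda_{\iota-1}$, because $\iota$ is safe or equals $I+1$. This proves \eqref{eq:ladder}.

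Subtracting \eqref{eq:budget} with $i'=\iota-1$ from \eqref{eq:ladder} gives $\sum_{i\text{ not fast}}b_i\le MN_{\mathrm s}+FN_{\mathrm h}$. Take expectations, and use the independence of $b_i$ from the type of block $i$. With \eqref{eq:I}, this yields
\[
\sum_i\Pp(i\text{ is not fast})\,m_i\le\omega^{21}+2FI\le CI.
\]
Now \eqref{eq:fast} and \eqref{eq:slow} give $\Delta_j(u)\le CU(S+I)$, and \eqref{eq:L2} follows.
\end{proof}

\subsection{The Stack of Layers}

Fix $S$ and $u\in\mathcal U_S$. If $T/S<L_{j_0}$, then $T/(NS)\le C$, and $R_{\mathbf a}(T,S)\le2T\le C\Psi(T,S)$. Otherwise let $j_*\in\{j_0,\ldots,J\}$ be the largest index with $L_{j_*}\le T/S$. Write $\epsilon_*$ and $U_*$ for its parameters. By \eqref{eq:sizes},
\begin{equation}
\label{eq:star}
SU_*\le\epsilon_*T.
\end{equation}

Every slot satisfies
\begin{equation}
\label{eq:decomp}
\begin{aligned}
E_t(a_t)-E_t(u_t)={}&\sum_{j<j_*}\big[c_t^j(X_t^j)-c_t^j(0)\big]+\big[c_t^{j_*}(X_t^{j_*})-c_t^{j_*}(u_t)\big]\\
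&+\sum_{j>j_*}\ind{\text{layer }j\text{ locks }t}\big[c_t^j(X_t^j)-c_t^j(u_t)\big].
\end{aligned}
\end{equation}
To check this, note that $c_t^j(X_t^j)-c_t^j(0)=E_t(a_t^j)-E_t(a_t^{j+1})$ always holds. So the first sum equals $E_t(a_t)-E_t(a_t^{j_*})$. If no layer $j>j_*$ locks $t$, the middle term equals $E_t(a_t^{j_*})-E_t(u_t)$ and the last sum vanishes. Otherwise the coarsest locking layer contributes $E_t(a_t^{j_*})-E_t(u_t)$, and all finer layers have zero costs.

The SBS $a_t$ is a fixed function of the arms and lock statuses of the layers in slot $t$. Hence the number of handovers is at most $\sum_jK_j$.

By downward induction on $j$, the whole table $c^j$ is determined by the energy table and the randomness of the layers coarser than $j$. It is therefore independent of the randomness of layer $j$, and Lemma~\ref{lem:layer} applies conditionally on it. Sum \eqref{eq:decomp} over $t$ and use $E_s\le1$. The regret against $u$ is then at most
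\begin{equation}
\label{eq:total}
C\sum_{j<j_*}\omega_j^{-9}\epsilon_jT+C(\epsilon_*T+SU_*)+C\sum_{j>j_*}\Big(\epsilon_jT+\epsilon_j^{3/4}\min\{T,SU_j\}\Big).
\end{equation}
Since $\omega_j^{-9}\epsilon_j=2^{-(J-j)/8}\epsilon_J$ and $\epsilon_J\le\epsilon_*$, the first sum is at most $C\epsilon_*T$. The middle term is at most $C\epsilon_*T$ by \eqref{eq:star}. For $j>j_*$ we have $SU_j\le SU_*(\epsilon_*/\epsilon_j)^2\le T\epsilon_*^3/\epsilon_j^2$, and so
\[
\epsilon_j^{3/4}\min\{T,SU_j\}\le\epsilon_j^{3/4}T^{2/3}(SU_j)^{1/3}\le\epsilon_j^{1/12}\epsilon_*T.
\]
Summing the geometric series shows that \eqref{eq:total} is at most $C\epsilon_*T$.

It remains to evaluate $\epsilon_*$. Let $x=T/(NS)$. We have $L_{j_*}\le T/S<16L_{j_*}$, so $x\asymp8^{j_*}/j_*^2$. Hence $\log(2+x)\le Cj_*$ and $x\log^2(2+x)\le C8^{j_*}=C\epsilon_*^{-3}$. Since also $\epsilon_*\le1$, we get $\epsilon_*\le C\varphi(x)$. This proves the theorem.

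\section{Proof of Theorem~\ref{thm:lower}}
\label{apd:lower}

We use the following known lower bound for the fixed benchmark.

\begin{prop}[Part of Theorem 1 in \cite{gan}]
\label{prop:gan}
There is an absolute constant $c_1>0$ with the following property. Let $N\ge2$, $T_0\ge1$ and $E_{\max}=E_s=1$, with no charge for the first selection. For every randomized policy, some oblivious table gives $R_{\mathbf a}(T_0,1)\ge c_1T_0\,\varphi(T_0/N)$.
\end{prop}

Let $\lambda=\min\{E_s,E_{\max}\}$. Restricting the energies to $[0,\lambda]$ and lowering the handover cost to $\lambda$ can only reduce the worst-case regret. By scaling, it suffices to treat $E_{\max}=E_s=1$.

Take $S$ consecutive intervals of $T_0=\lfloor T/S\rfloor$ slots, and assign zero energy to the remaining slots. We fill in the intervals in order. Once the earlier ones are fixed, the behavior of $\mathbf a$ in the next interval is a randomized policy for $T_0$ slots, because the earlier interaction can be simulated internally. Choose the table of that interval by Proposition~\ref{prop:gan}.

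The schedule that uses the best SBS of each interval belongs to $\mathcal U_S$. Since $ST_0\ge T/2$ and $\varphi$ is non-increasing,
\[
R_{\mathbf a}(T,S)\ge c_1ST_0\,\varphi(T_0/N)\ge\tfrac12c_1\Psi(T,S).
\]

\section{Proof of Theorem~\ref{thm:missing}}
\label{apd:missing}

Fix $S$, and write $\Psi(t)=t\varphi(t/(NS))$ for real $t>0$, with $\Psi(0)=0$. We have $\Psi(1)=1$. For $0<t\le t'$,
\begin{equation}
\label{eq:reg}
\Psi(t)\le C\sqrt{t/t'}\,\Psi(t'),\qquad \Psi(t')\le(t'/t)\Psi(t).
\end{equation}
The second inequality holds because $\varphi$ is non-increasing. For the first, note that $\sqrt x\varphi(x)=\min\{\sqrt x,(x/\log^4(2+x))^{1/6}\}$, and that $x/\log^4(2+x)$ is within constant factors of the increasing function $x/\log^4(e^4+x)$. In particular, $\Psi(t)\ge1/C$ for $t\ge1$.

Suppose first that no feedback is lost. The phases begun by time $T$ have horizons $2^i\le T$, and each restart adds at most one handover. Apply Theorem~\ref{thm:main} to each phase, completing the last one with zero energies. By \eqref{eq:reg}, the regret is at most
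\begin{equation}
\label{eq:anytime}
\sum_{i:\,2^i\le T}\big(C\Psi(2^i)+1\big)\le C\Psi(T).
\end{equation}

In general, let $O_t$ indicate that the feedback of slot $t$ arrives, and let $T'=\sum_{t\le T}O_t$. Fix $u\in\mathcal U_S$. Since $a_t$ is independent of $O_t$,
\[
\E\sum_t\big(E_t(a_t)-E_t(u_t)\big)=\frac1\beta\,\E\sum_tO_t\big(E_t(a_t)-E_t(u_t)\big).
\]
Given $(O_t)$, the underlying algorithm faces a fixed table of $T'$ slots, on which $u$ has at most $S$ segments. The UE makes at most one more handover than that algorithm makes in its first $T'$ steps. Using $1/\beta\ge1$ and \eqref{eq:anytime},
\[
R_{\mathbf a}(T,S)\le1+\frac C\beta\,\E\Psi(T').
\]
By \eqref{eq:reg}, $\Psi(T')\le C(1+T'/(\beta T))\Psi(\beta T)$. Moreover, $\E T'=\beta T$ and $1\le C\Psi(T)\le C\Psi(\beta T)/\beta$. Hence $R_{\mathbf a}(T,S)\le C\Psi(\beta T)/\beta$, which is the stated bound.

\section{Proof of Proposition~\ref{prop:cap}}
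\label{apd:cap}

Let $S=4K_0$, and take $S$ consecutive intervals of $\lfloor T/S\rfloor$ slots. In each interval, give energy $0$ to an independent uniformly chosen SBS and energy $E_{\max}$ to the others. Give energy $0$ to all SBSs in the remaining slots. Some schedule in $\mathcal U_S$ then consumes no energy.

In each interval, the first selection of the policy is wrong with probability at least $1/2$. At most $K_0$ intervals contain a handover. So the expected number of intervals spent entirely on a wrong SBS is at least $S/2-K_0=S/4$. The regret averaged over the tables is therefore at least $E_{\max}\lfloor T/S\rfloor S/4\ge E_{\max}T/8$, and some table attains at least the average.

\end{document}
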